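# A NOTE ON THE LINEAR KNAPSACK PROBLEM OVER THE FORESTS OF A GRAPH

Claude

*Autonomous unpublished manuscript*

**RESUME :**

Nous étendons la résolution du problème du sac à dos continu avec bornes supérieures généralisées au cas où les contraintes latérales décrivent les forêts d'un graphe à $n$ sommets et $m$ arêtes. Une solution optimale ayant au plus deux composantes fractionnaires s'obtient en $O(m\log\log n)$ opérations sur les réels, en espérance. La borne est linéaire si $m\ge n^{1+\varepsilon}$ pour un $\varepsilon>0$ fixé, ou si les mineurs simples du graphe sont de densité bornée.

**ABSTRACT :**

Special ordered set constraints are the forest constraints of a graph made of disjoint bundles of parallel edges. We solve the linear knapsack problem over the forests of any graph with $n$ vertices and $m$ edges in an expected number $O(m\log\log n)$ of operations on real numbers, where parametric search takes $O(m\log n)$. The data may have any signs, and the solution has at most two fractional components. The bound is linear if $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$. It is also linear if the simple minors of the graph have bounded density, as they do for special ordered sets. The same bounds hold for minimum ratio spanning trees with positive denominators.

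Key words : knapsack problem, special ordered sets, spanning trees, parametric search, algorithms.

## INTRODUCTION

Let $G=(V,E)$ be a graph with $n$ vertices and $m$ edges, with parallel edges allowed but without loops or isolated vertices. We study the linear program

$$\max \sum_{e\in E}c_ex_e$$

subject to

$$\text{(KPF)}\qquad
\begin{aligned}
\sum_{e\in E}a_ex_e&\le a_0\\
\sum_{e\in E(S)}x_e&\le |S|-1 &&\text{for all nonempty } S\subseteq V\\
x_e&\ge 0 &&\text{for all } e\in E,
\end{aligned}$$

where $E(S)$ is the set of edges with both ends in $S$, and the data are real numbers of any sign.

If $G$ consists of vertex-disjoint bundles of parallel edges, the side constraints say that the variables of each bundle sum to at most one. This is the knapsack problem with special ordered sets. Johnson and Padberg [11] extended Dantzig's greedy method to it and obtained an optimum with at most two fractional components. Dyer [7] and Zemel [16] then gave linear-time algorithms. Since the data must be read, their bound cannot be lowered, and we enlarge the class of side constraints instead.

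For a general graph, (KPF) is the usual relaxation of the spanning forest problem with a budget, see Ravi and Goemans [15]. The best earlier bound known to us is $O(m\log n)$ expected time, from Megiddo's parametric search [14] with Cole's refinement [6] and the spanning tree algorithm of [12]. Linear time is known for such parametric problems on planar graphs and other families with small separators [9], and on graphs with $m$ of order $n^2$ [10].

Let $\kappa$ be the largest ratio of edges to vertices in a simple minor of $G$. Then $\kappa=1/2$ for special ordered sets, $\kappa<3$ for planar graphs, and $\kappa<n/2$ always. With logarithms to base 2, put

$$\Lambda=1+\max\Big\{0,\ \log\frac{\log(\kappa+2)}{\log(m/n+2)}\Big\}.$$

Arithmetic operations and comparisons on real numbers are counted at unit cost.

**Theorem:** In expected time $O(m\Lambda)$ one can find an optimal solution of (KPF) with at most two fractional components, or establish infeasibility. The same can be done deterministically in time $O(m\Lambda\,\alpha(m))$, where $\alpha$ is the inverse Ackermann function, and in time $O(m)$ if $\kappa$ is bounded.

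Thus the expected time is $O(m\log\log n)$ for all graphs, and $O(m)$ when $m\ge n^{1+\varepsilon}$ with $\varepsilon>0$ fixed. For special ordered sets we recover the conclusion of [11] with the bound of [7], [16]. The algorithm need not know $\kappa$.

Section 1 gives the algorithm up to one step, which is supplied in Section 2. Section 3 treats ratio objectives and a fixed number of knapsack constraints.

Testing median crossing points is the method of [7], [16], and shrinking a parametric graph during the search is done in [9]. The clusters of Section 2 are modelled on the spanner construction of Baswana and Sen [3]. Contractions that raise the density doubly exponentially are known from parallel algorithms [2], [4]. What we add is a way to carry out such contractions at an unknown multiplier, with a constant number of tests per phase, although a constant fraction of the comparisons stays undecided in each phase.

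## 1. The Algorithm

We first pass to a standard form. A *basis* is a maximal forest. Choose one basis and add, parallel to each of its edges, a slack edge with $c_e=a_e=0$. This at most doubles $m$ and leaves $\kappa$ unchanged. The forests of the old graph are exactly the bases of the new graph with their slack edges removed. The side constraints of (KPF) describe the convex hull of the forests [8]. We may therefore maximize $cx$ over the convex combinations $x$ of bases with $ax\le a_0$.

Write $a(B)=\sum_{e\in B}a_e$, and likewise for other sums. Define

$$w_e(\lambda)=c_e-\lambda a_e,\qquad g(\lambda)=\max\{w(B,\lambda)\mid B\text{ a basis}\}.\tag{1.1}$$

Among the bases attaining the maximum, let $B^+(\lambda)$ have the smallest and $B^-(\lambda)$ the largest value of $a(B)$. The function $g$ is convex and piecewise linear, with right slope $-a(B^+(\lambda))$ and left slope $-a(B^-(\lambda))$. Each of the two bases is found by one maximum spanning forest computation with lexicographic keys.

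Let $T(k)$ bound the time of such a computation on a minor of the graph with $k$ edges. We may take $T(k)=O(k)$ in expectation [12], or $T(k)=O(k\alpha(k))$ deterministically [5]. If $\kappa$ is bounded, Borůvka's method with removal of parallel edges gives $T(k)=O(k)$ deterministically, since each round halves the number of vertices and leaves at most $\kappa$ edges per vertex. In every case we take $T(k)/k$ nondecreasing.

If $a(B)>a_0$ for every basis, the problem is infeasible. If $a(B^+(0))\le a_0$, then $B^+(0)$ is optimal. Both cases are recognized in time $O(T(m))$. Otherwise there is a unique $\lambda^*$, necessarily positive, with

$$a(B^+(\lambda^*))\le a_0<a(B^-(\lambda^*)).\tag{1.2}$$

**Proposition 1.1:** Given $\lambda^*$, an optimal solution with at most two fractional components can be found in time $O(T(m))$.

**Proof:** As in [15], we look for two adjacent bases. We maintain bases $B,B'$ of maximum weight at $\lambda^*$ with $a(B)\le a_0<a(B')$, starting from (1.2). Let $k=|B\setminus B'|$. Contracting $B\cap B'$ and deleting the edges outside $B\cup B'$ leaves $2k$ edges.

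If $k>1$, choose $Z\subseteq B\setminus B'$ with $|Z|=\lceil k/2\rceil$. The bases of maximum weight are the bases of a matroid, so one of them satisfies

$$(B\cap B')\cup Z\subseteq B''\subseteq B'\cup Z.$$

It is found by one forest computation on the $2k$ edges. We have $|B''\setminus B'|=\lceil k/2\rceil$ and $|B\setminus B''|=\lfloor k/2\rfloor$. Replace $B$ by $B''$ if $a(B'')\le a_0$, and replace $B'$ by $B''$ otherwise. The next graph is a minor of the present one, so the total time is $O(T(m))$.

When $k=1$, take the convex combination $x$ of $B$ and $B'$ with $ax=a_0$. It has at most two fractional components. Its value is $g(\lambda^*)+\lambda^*a_0$, which is an upper bound on every feasible value. ∎

To find $\lambda^*$ we maintain an open interval $J$ containing it, initially $(0,\infty)$, and a *current graph* $G'$. This graph arises by contracting a set $C$ of edges and deleting some others. Loops and isolated vertices are always removed, and $m',n'$ denote its numbers of edges and vertices. If $g_{G'}$ is the function (1.1) for $G'$, we require

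$$g(\lambda)=w(C,\lambda)+g_{G'}(\lambda)\qquad\text{for all }\lambda\in J.\tag{1.3}$$

We record $c(C)$ and $a(C)$. For $\lambda\in J$ the two slopes of $g$ are then available in time $O(T(m'))$, and by (1.2) they tell whether $\lambda$ is below, equal to, or above $\lambda^*$. We call this a *test*. In the case of equality the whole search stops, a possibility that we leave implicit from now on. Otherwise $\lambda$ becomes an end of $J$.

Number the edges. For each $\lambda$, order them by decreasing $w_e(\lambda)$, with ties broken by increasing number, and let $B(\lambda)$ be the greedy basis of $G'$ for this order. Write $e\succ f$ if $e$ precedes $f$ for all $\lambda\in J$. This relation is transitive and persists when $J$ shrinks. A pair of distinct edges is *settled* if $e\succ f$ or $f\succ e$.

Property (1.3) is preserved if we contract edges that belong to $B(\lambda)$ for all $\lambda\in J$, or delete edges that belong to it for no $\lambda\in J$. Call $e$ *redundant* if its ends are joined in $G'$ by a path of edges $f\succ e$. The greedy method rejects such an edge throughout $J$. Hence any set of redundant edges may be deleted simultaneously.

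**Proposition 1.2:** Let $\eta>0$ be fixed. Given a list of $p$ pairs of edges, $O(1)$ tests and $O(p)$ further operations settle all but at most $\eta p$ of them.

**Proof:** A pair is settled unless $a_e\ne a_f$ and its crossing point $(c_e-c_f)/(a_e-a_f)$ lies in $J$. Testing a median of the crossing points in $J$ removes at least half of them from $J$. Repeat this $\lceil\log(1/\eta)\rceil$ times. ∎

Throughout we put

$$K=2^{30},\qquad \bar\kappa=\max\{\kappa,K\},\qquad h(t)=\ln\ln t.$$

**Proposition 1.3:** If $m'<64Kn'$, then $O(1)$ tests and $O(m')$ further operations yield at least $m'/(512K)$ edges that may be contracted.

**Proof:** At least $n'/2$ vertices have degree at most $256K$. For each of them list all pairs of incident edges. There are $O(n')$ entries, and we settle all but $n'/4$. At $n'/4$ vertices or more we then know an incident edge that comes first throughout $J$. Such an edge belongs to $B(\lambda)$ for all $\lambda\in J$. An edge is obtained at most twice, so there are at least $n'/8>m'/(512K)$ of them. ∎

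**Proposition 1.4:** If $m'\ge64Kn'$, then $O(L)$ tests and $O(Lm')$ further operations yield at least $m'/4$ redundant edges, where

$$L=1+\max\{0,\ h(\bar\kappa)-h(m'/n')\}.\tag{1.4}$$

The proof occupies Section 2.

The algorithm works in rounds. Each round applies Proposition 1.3 or 1.4 and then contracts or deletes the edges obtained. If $G'$ lost all its edges, $g$ would be affine on $J$, contrary to (1.2). Hence some test finds $\lambda^*$, and we finish by applying Proposition 1.1 to the full graph.

**Proof of the Theorem:** The numbers $m'$ decrease geometrically. The rounds of Proposition 1.3 therefore cost $O(T(m))$ altogether. A round of Proposition 1.4 costs $O(L\,T(m'))$.

Put $\rho=m/n\ge1/2$. In a round of the second kind with $m'\ge m/\sqrt\rho$ we have $m'/n'\ge\max\{K,\sqrt\rho\}$, and so $L=O(\Lambda)$. These rounds cost $O(\Lambda T(m))$.

In the remaining rounds $L=O(\Lambda+\log\log(\rho+4))$, while the values $T(m')$ sum to $O(T(m)/\sqrt\rho)$. They also cost $O(\Lambda T(m))$. The three choices of $T$ give the three assertions. ∎

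## 2. Redundant Edges in a Dense Graph

We assume $m'\ge64Kn'$. The graph $G'$ stays fixed in this section, and all tests are made on it. The contractions below serve only to discover redundant edges.

A *piece* is a graph $H$ of the following kind. Its vertices are disjoint connected sets $X$ of vertices of $G'$, each with a root $r(X)\in X$. Its edges are some of the edges of $G'$, each joining the sets that contain its ends. We require:

(2.1) If $z\in X$ is an end of an edge $e$ of $H$, then $z$ is joined to $r(X)$ in $G'$ by a path, possibly empty, of edges $f\succ e$.

The graph $G'$ itself is a piece, with singletons as vertices. The sets and paths are needed only in the proofs and are not stored.

**Proposition 2.1:** A loop of a piece is redundant. If $e$ and $f$ are parallel in a piece and $f\succ e$, then $e$ is redundant.

**Proof:** Both ends of a loop $e$ are joined to the same root by edges preceding $e$.

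In the second case, go from one end of $e$ to its root, from there to an end of $f$, across $f$, to the other root, and to the other end of $e$. By (2.1) and transitivity, every edge of this walk precedes $e$ throughout $J$. ∎

To *clean* a piece, remove its loops, and remove disjoint pairs of parallel edges until it is simple. The loops and pairs go to a *store*. With bucket sorting, cleaning takes linear time.

For a piece with $\mu$ edges and $\nu$ vertices, isolated ones included, call $\delta=\mu/\nu$ its density. A clean piece is a simple minor of $G$, so $\delta\le\kappa$. It is *active* if $\delta\ge K$, and is *abandoned* otherwise.

We use the following result on nets [13]. For fixed dimension and fixed $\varepsilon>0$, given $k$ points, one can find deterministically in time $O(k)$ a subset of size $O(1)$ that meets every intersection of two halfspaces containing more than $\varepsilon k$ of the points.

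**Proposition 2.2:** For an active piece $H$ one can form, in time $O(\mu)$, a list of $O(\mu)$ pairs with the following property. If at most $\mu/256$ entries are unsettled, then in time $O(\mu)$ the edges of $H$ can be divided between two pieces:

- $H_1$, with $\lceil\mu/2\rceil$ edges and at most $32\nu/\sqrt\delta$ vertices;
- $H_2$, with $\lfloor\mu/2\rfloor$ edges and $\nu$ vertices.

**Proof:** Let $X$ be a vertex of $H$ of degree $k\ge\delta/8$. Represent each incident edge by the point $(c_e,a_e,i_e)$, where $i_e$ is its number, and compute a net $R_X$ for $\varepsilon=1/64$. List every pair formed by a member of $R_X$ and another edge at $X$.

For small $\theta>0$, the order at $\lambda^*$ is the decreasing order of $c_e-\lambda^*a_e-\theta i_e$. Hence the edges at $X$ whose positions lie in $(k/16,\,3k/32]$ are cut out by two halfspaces. There are at least $k/32-1>k/64$ of them, so one of them belongs to $R_X$.

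Call $X$ *good* if $k\ge\delta/8$ and the settled entries show, for some $q\in R_X$, that

- at least $k/32$ edges $s$ at $X$ satisfy $s=q$ or $s\succ q$;
- at least $7k/8$ edges $e$ at $X$ satisfy $q\succ e$.

Fix one such $q$. Call the edges of the first kind *early* at $X$, and those of the second kind *late* at $X$. The member of $R_X$ found above shows that a vertex of degree $k\ge\delta/8$ is good whenever at most $k/32$ of its entries are unsettled.

We count the edge ends that are not late at a good vertex. Vertices of degree below $\delta/8$ contribute at most $\mu/8$. The other vertices that are not good contribute at most $32\cdot\mu/256=\mu/8$. Good vertices contribute at most $2\mu/8$. The total is at most $\mu/2$. We can thus choose a set $A$ of $\lceil\mu/2\rceil$ edges that join good vertices and are late at both ends. Let $H_2$ be $H$ with $A$ removed.

Put $t=\delta/256$. Since $H$ is simple, the early edges of a good vertex lead to at least $t$ distinct neighbours. Scan all vertices $Y$ of $H$ once. If at least $\sqrt t$ good vertices that are still unassigned have an early edge to $Y$, make $Y$ a *centre* and assign all of them to it. This takes time $O(\mu)$ and creates at most $\nu/\sqrt t$ centres.

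After the scan, every vertex receives early edges from fewer than $\sqrt t$ unassigned good vertices. So at most $\nu\sqrt t/t$ good vertices are unassigned. Make these centres too, and cancel the assignment of any vertex that is itself a centre. There are now at most $2\nu/\sqrt t=32\nu/\sqrt\delta$ centres. Every other good vertex $X$ is assigned to a centre by an edge $s_X$ that is early at $X$.

Merge each centre with the vertices assigned to it, keeping the root of the centre. Let $H_1$ have these merged sets as vertices and $A$ as edge set.

It remains to check (2.1). Let $z\in X$ be an end of $e\in A$. If $X$ is a centre, the old path serves. Otherwise $X$ is assigned to some $Y$, and $s_X\succ e$. Go from $z$ to $r(X)$, from there to the end of $s_X$ in $X$, across $s_X$, and on to $r(Y)$. By (2.1) for $e$ and for $s_X$ in $H$, all edges of this walk precede $e$ throughout $J$. ∎

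We begin by cleaning a copy of $G'$. Let $M$ be the total number of edges in active pieces. As long as $M>m'/8$ we perform a *phase*:

1. Form the lists of Proposition 2.2 for all active pieces.
2. By Proposition 1.2, settle all but $M/512$ entries of the combined list.
3. Split each active piece that has at most $\mu/256$ unsettled entries, and clean the two new pieces. The other active pieces are left unchanged.

A phase uses $O(1)$ tests and $O(m')$ further operations. The pieces left unchanged hold at most $256\cdot M/512$ edges, so those that are split hold at least $M/2$.

**Proposition 2.3:** The abandoned pieces hold at most $m'/8$ edges altogether.

**Proof:** Consider the sum of $\sqrt{\mu\nu}$ over the active and abandoned pieces. Initially it is at most $\sqrt{m'n'}$, and cleaning does not increase it. Since $\delta\ge2^{30}$, a split replaces the term $\sqrt{\mu\nu}$ by at most

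$$\Big(\frac1{32}+\frac1{\sqrt2}\Big)\sqrt{\mu\nu}<\sqrt{\mu\nu}.$$

An abandoned piece has $\mu<K\nu$, and hence $\mu\le\sqrt{K\mu\nu}$. The number of abandoned edges is thus at most $\sqrt{Km'n'}\le m'/8$. ∎

**Proposition 2.4:** There are $O(L)$ phases.

**Proof:** Give each edge of an active piece of density $\delta$ the potential $1+h(\bar\kappa)-h(\delta)$, which is at least 1. Give all other edges potential zero, and let $\Psi$ be the total.

Suppose that $0<\mu'\le\mu$, that $\delta,\delta'\ge K$, and that $\delta'\ge(\mu'/\mu)\delta$. Then

$$\mu'\big(h(\delta)-h(\delta')\big)\le\frac{\mu'\ln(\mu/\mu')}{\ln K}<\frac{\mu}{56}.\tag{2.2}$$

The first inequality is trivial for $\delta'\ge\delta$, and otherwise follows from $\ln u\le u-1$ with $u=\ln\delta/\ln\delta'$. The second follows from $u\ln(1/u)<0.37$ for $0<u\le1$. Applied to the first cleaning, (2.2) shows that initially $\Psi\le m'(L+1)$.

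Now let a piece with $\mu$ edges and density $\delta$ be split, and let both parts be cleaned. Neither part has more vertices than the old piece. By (2.2), the edges of an active part gain less than $\mu/56$ in total potential.

If $H_1$ is active and retains at least $\mu/4$ edges, its density is at least $\delta^{3/2}/128\ge\delta^{5/4}$. Then $\Psi$ decreases by at least

$$\frac\mu4\ln\frac54-\frac\mu{56}>\frac\mu{30}.$$

Otherwise at least $\mu/4$ edges leave the active pieces, and $\Psi$ decreases by at least $\mu/4-2\mu/56>\mu/30$.

Each phase therefore lowers $\Psi$ by at least $M/60>m'/480$. Since $\Psi\ge0$, there are at most $480(L+1)$ phases. ∎

**Proof of Proposition 1.4:** When the phases end, at most $m'/8$ edges are active and at most $m'/8$ are abandoned. The store holds the others, of which there are at least $3m'/4$. Its loops and its disjoint pairs therefore number at least $3m'/8$ together.

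Settle all but $m'/8$ of the pairs. By Proposition 2.1, each loop and each settled pair supplies one redundant edge, which gives at least $m'/4$ distinct ones. The cost follows from Proposition 2.4. ∎

**Example 2.5:** Condition (2.1) cannot be dropped. In a triangle with $e_1\succ e_2\succ e_3$, contracting $e_3$ makes $e_1$ and $e_2$ parallel, yet $e_2$ belongs to the greedy basis. This is why only late edges pass to $H_1$, while the others continue uncontracted in $H_2$.

## 3. Ratios and Several Knapsack Constraints

Propositions 1.2 to 1.4 depend on $\lambda^*$ only through the tests, so they apply to other searches as well.

**Proposition 3.1:** Let $G$ be connected and let $a(B)>0$ for every spanning tree $B$. A spanning tree maximizing or minimizing $c(B)/a(B)$ can be found within the bounds of the Theorem.

**Proof:** Changing the sign of $c$ if necessary, we maximize. Add no slack edges and start with $J=\mathbb R$. The function $g$ is strictly decreasing, and its zero $\lambda^*$ is the optimal ratio. A test consists in finding the sign of $g(\lambda)$ from (1.3).

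If a test finds $\lambda^*$, any tree of maximum weight at $\lambda^*$ is optimal. If instead $G'$ loses all its edges, then $C$ is such a tree. ∎

For a fixed number $d$ of knapsack constraints, Zemel [16] obtained linear time in the case of special ordered sets. For general graphs, the multidimensional search of Agarwala and Fernández-Baca [1] spends a logarithmic factor on each constraint. We use the usual recursion on the dimension together with the rounds of Section 1.

**Proposition 3.2:** Let (KPF) have $d$ knapsack constraints, with $d$ fixed. Its feasibility can be decided, and its optimal value computed, in expected time $O(m\ell^d)$, where $\ell=\log\log(\kappa+4)$.

**Proof:** Now $a_e,a_0\in\mathbb R^d$. In the standard form put

$$w_e(y)=c_e-y\cdot a_e,\qquad \varphi(y)=y\cdot a_0+\max_B w(B,y).$$

Let $\Omega$ be a symbol larger than every real number. By duality, the minimum of $\varphi$ over $[0,\Omega]^d$ is the optimal value if the problem is feasible, and lies below every real number otherwise.

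Let $P$ be a polytope of dimension $k\le d$, given by $O(1)$ inequalities over an ordered field $\mathbb F\supseteq\mathbb R$. Let $y^*$ minimize $(\varphi(y),y_1,\dots,y_d)$ lexicographically on $P$. We show by induction on $k$ that $y^*$ can be found with an expected number $O(m\ell^k)$ of operations, allowing any real affine function in place of $y\cdot a_0$. For $k=0$ there is only one point, and one forest computation gives its value.

For $k>0$, a test locates $y^*$ relative to a hyperplane $u(y)=0$ that does not contain $P$. This is immediate if the hyperplane misses $P$. Otherwise adjoin a positive infinitesimal $\epsilon$ to $\mathbb F$, and solve the problem on those sections $u=-\epsilon$, $u=0$, $u=\epsilon$ of $P$ that are nonempty. By convexity, the lexicographic minimum on the section $u=t$ decreases strictly up to $t=u(y^*)$ and increases strictly afterwards. Since $u(y^*)\in\mathbb F$, the results determine its sign. If the sign is zero, we have found $y^*$.

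Proposition 1.2 is replaced as follows. Pairs with $w_e-w_f$ constant on $P$ are settled at once. For the others we use the cutting theorem [13]: for fixed $k$ and $\eta$, in time $O(p)$ one can divide $P$ into $O(1)$ simplices whose relative interiors each meet at most $\eta p$ of $p$ given hyperplanes. Apply it to the hyperplanes $w_e=w_f$, and test the facets of the simplices. We either find $y^*$ or place it in the relative interior of one simplex, which settles all but $\eta p$ pairs.

The role of $J$ is taken by the intersection of these relative interiors. It is a neighbourhood of $y^*$ in $P$ and need not be stored. With nets in dimension $d+2$, Propositions 1.3 and 1.4 hold as before.

After contractions and deletions, the new function agrees with $\varphi$ on $J$. By convexity it has the same lexicographic minimizer on $P$, so later tests may use the current graph. If no edges remain, the function is affine and the problem has constant size.

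A round uses $O(\ell)$ tests, each of expected cost $O(m'\ell^{k-1})$. As $m'$ decreases geometrically, the total is $O(m\ell^k)$.

Finally, each cutting is built from $P$ and a net of $O(1)$ hyperplanes, using sign tests of bounded degree, and the recursion has depth at most $d$. All numbers that occur are therefore rational functions of bounded degree in $\Omega$ and at most $d$ infinitesimals. An operation on them costs $O(1)$ real operations. ∎

The constants above were chosen for short proofs, and we make no claim of practical efficiency. Whether (KPF) can be solved in linear time on all graphs is left open.
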